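# Lifted PLUGIn: Inverting wide generative models after bounded training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a latent code from the output of a *trained* generative network. The network has $d$ bias-free ReLU or leaky ReLU layers, latent dimension $k$, and widths between $n$ and $Ln$. It starts from Gaussian weights. Training is modelled by an adversary who sees these weights and may move each matrix by a relative Frobenius distance of about $R/\sqrt n$, keeping operator norms at most $L$. Such changes can completely alter the function computed, and can erase the product of weight matrices on which the PLUGIn algorithm relies.

We prove that if $R^2\,\mathrm{poly}(k,L^d)\le\min\{n,2^k\}$, then with high probability *every* network in this class can be inverted in polynomial time, using only evaluations of the network. The guarantee covers most latent codes at which a constant fraction of each layer is active; for leaky ReLU no activity condition is needed. The algorithm produces two sequences, one of which converges geometrically to the code, and it tolerates inverse-polynomial noise. The quadratic dependence of the width on $R$ is optimal, while the polynomial has large degree. The result extends to compressive sensing with Gaussian measurements.

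## 1 Introduction

We wish to recover a latent code $x^*\in\mathbb R^k$ from

$$y=\mathcal G(x^*)+\epsilon, \tag{1}$$

where $\epsilon$ is noise and

$$\mathcal G(x)=\sigma(W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x)\cdots)),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},\quad n_0=k. \tag{2}$$

This is the computational step behind denoising and compressive sensing with generative priors; see the survey [13].

The statistical theory of these problems allows arbitrary weights, but assumes that a non-convex least squares problem has been solved [2, 3]. In the worst case inversion is NP-hard [4]. The algorithmic theory has therefore concentrated on independent Gaussian weights. Gradient methods succeed for expansive Gaussian networks [5, 6, 7, 8]. Joshi, Li, Plan and Yılmaz [1] allowed contractive layers with the iteration

$$\textbf{PLUGIn:}\qquad x^{t+1}=x^t-\eta\,W_1^\intercal\cdots W_d^\intercal\big(\mathcal G(x^t)-y\big). \tag{3}$$

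Cocola [9] then treated contractive networks with widths polynomial in the depth, and Matzberger and Prochno [10] quantified how depth amplifies noise.

Generators are trained before they are used, and [1] lists the gap between Gaussian and learned weights as its first limitation. The deterministic conditions of [5, 9] ask each layer to act on the relevant vectors almost as a Gaussian layer does. The layerwise methods of [4, 11] can apply to learned weights, but need each layer to be recoverable from the next. The guarantees of [12] concern a different problem, in which the weights are fitted to one observation.

In this paper we ask whether training can destroy efficient invertibility. We assume nothing about the data, the loss or the optimizer, and restrict only the size of the weights and of their displacement. This allows much more than lazy training [14], in which hidden representations barely move. Our class contains approximate copies of arbitrary narrower networks. It also contains networks with $W_d\cdots W_1=0$, for which (3) never moves (Section 4).

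Nevertheless, every network in the class can be inverted. Let $\phi(u)\in\mathbb R^D$ be the vector of spherical harmonics of degree $q$ at a unit vector $u$. Training can corrupt roughly $R^2$ directions in each layer, which may include all information linear in $u$. If $q$ is chosen so that $R^2\ll D\ll n$, most of $\phi(u)$ survives, and we show that a matrix $B$ reads a multiple of $\phi(u)$ off $\mathcal G(u)$. This gives a starting point for

$$\textbf{Lifted PLUGIn:}\qquad x^{t+1}=x^t-\hat J^{\dagger}B\big(\mathcal G(x^t)-y\big), \tag{4}$$

where $\hat J$ is a finite-difference Jacobian. As in (3), the matrix applied to the residual is the same in every iteration. Our contributions are as follows.

1. For wide networks whose weights stay within the stated distance of a Gaussian initialization, we prove polynomial-time recovery of most sufficiently active codes, up to a list of two candidates (Theorem 1). To our knowledge, this is the first such guarantee for deep generators that permits arbitrary training beyond the lazy regime. Contractive layers are allowed.
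2. We prove that high-degree harmonics of the code remain linearly readable after such training (Theorem 2). The main tool is a form of Stein's identity that holds, modulo a low-dimensional subspace, for perturbations chosen after seeing the Gaussian matrix (Lemma 1).
3. We prove that every network (2) with bounded operator norms is nearly linear around most inputs, on a ball whose radius does not depend on the widths (Lemma 2).

Several ingredients are borrowed. Treating a nonlinear Gaussian layer as a noisy linear one follows [15], and telescoping over layers follows [1]. The harmonic expansion of ReLU is classical [16]. The splitting of a Gaussian into two independent parts is used for risk estimation in [17, 18]. Lemma 2 rests on a theorem of Bourdaud and Meyer [19].

**Organization of the paper:** Section 2 contains the algorithm and the results, and Section 3 outlines the proof. Section 4 gives examples, and Section 5 discusses limitations. Complete proofs are in the appendices.

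### 1.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms, and $\dagger$ for the pseudoinverse. Put $\bar x=x/\|x\|$, and let $\mu$ be the uniform probability measure on $\mathbb S^{k-1}$. The map $\mathcal G_i$ consists of the first $i$ layers. The letters $C,c$ denote absolute constants that may change, while $C_0,C_1,C_2$ are fixed absolute constants.

Let $Y_1,\dots,Y_D$ be an $L^2(\mu)$-orthonormal basis of the homogeneous harmonic polynomials of degree $q$, where $D=D_q$. Set $\phi(u)=D^{-1/2}(Y_j(u))_{j\le D}$. Then

$$\|\phi(u)\|=1,\qquad \int\phi\phi^\intercal d\mu=I/D. \tag{5}$$

Let $\Pi_u=I-\phi(u)\phi(u)^\intercal$. For $f\in\mathbb R^D$, put $p_f=\sum_jf_jY_j$, and let $\operatorname{dec}(f)$ be a unit top eigenvector of the $k\times k$ matrix

$$Q(f)=\frac1{q(2q+k-2)}\int\nabla p_f\,\nabla p_f^\intercal\,d\mu .$$

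## 2 Main Results

Fix $d\ge2$, $R\ge1$, $L\ge4$ and $\beta,\delta\in(0,1)$. For sufficiently large $C_0,C_1$, put

$$K=\frac{(C_0L)^d\,k^2}{\beta\delta}.$$

We assume:

**A1.** The activation is $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha\le\frac12$. The widths satisfy $n\le n_i\le Ln$ for $1\le i\le d$.

**A2.** The initial matrices $A_i\in\mathbb R^{n_i\times n_{i-1}}$ are independent, with i.i.d. $\mathcal N(0,1/n_i)$ entries.

**A3.** $K^{C_1}R^2\le\min\{n,2^k\}$.

**A4.** The trained matrices, which may depend on all the $A_j$, satisfy

$$\|W_i\|\le L,\qquad \|W_i-A_i\|_F\le R\sqrt{n_{i-1}/n},\qquad 1\le i\le d.$$

Since $\|A_i\|_F\approx\sqrt{n_{i-1}}$, A4 allows a relative change of about $R/\sqrt n$ in every layer.

Training can switch off a ReLU layer, and then nothing can be recovered. We therefore define the *gain*

$$\gamma(x)=\prod_{i=2}^d\big(\alpha+(1-\alpha)\pi_i(x)\big),$$

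where $\pi_i(x)$ is the fraction of positive entries of $\mathcal G_i(x)$. For leaky ReLU, $\gamma\ge\alpha^{d-1}$ everywhere.

**The algorithm.** Let $q\ge2$ be the smallest even integer with $D_q\ge K^{790}R^2$, and let $s_0=K^{-61}$.

*Step 1 (once per network).* Using stochastic subgradient descent, minimize to accuracy $K^{-3}$ the convex function

$$\ell(B)=\int\Big[\big(1-\langle B\mathcal G(u),\phi(u)\rangle\big)_++K^{72}\|\Pi_uB\mathcal G(u)\|\Big]d\mu(u)+K^{-4}\|B\|. \tag{6}$$

*Step 2.* Compute $\operatorname{dec}(By)$.

*Step 3.* For each of the two vectors $u=\pm\operatorname{dec}(By)$, let $\hat J$ have columns $B(\mathcal G(u+s_0e_j)-\mathcal G(u))/s_0$, $j\le k$. Run (4) from $x^0=u\,\|By\|/\|B\mathcal G(u)\|$, discarding the run if $B\mathcal G(u)=0$.

The algorithm only evaluates $\mathcal G$. It needs neither the $W_i$ nor the $A_i$. Running times refer to real arithmetic with standard matrix decompositions.

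**Theorem 1.** *Assume A1–A3. With probability at least $1-e^{-kR^2/2}$ over the $A_i$, the following holds for every network satisfying A4.*

*With probability at least $1-\delta$ over its samples, Step 1 returns a matrix $B$ with $\|B\|\le2K^4$, for which there is a set $\mathcal E\subset\mathbb S^{k-1}$ with $\mu(\mathcal E)\le\delta$ and the following property. Whenever $x^*\ne0$ and*

$$\bar x^*\notin\mathcal E,\qquad\gamma(x^*)\ge\beta,\qquad\|B\epsilon\|\le K^{-70}\|x^*\|,$$

*one of the two runs satisfies, for all $t\ge0$,*

$$\|x^t-x^*\|\le\omega_t:=2^{-t}\|x^*\|+4K^7\|B\epsilon\|. \tag{7}$$

*Of the two $t$-th iterates, the one $\hat x^t$ with the smaller residual $\|\mathcal G(\hat x^t)-y\|$ satisfies*

$$\|\mathcal G(\hat x^t)-\mathcal G(x^*)\|\le K\omega_t+2\|\epsilon\|. \tag{8}$$

*The running time is polynomial in $n$ and $t$.*

The theorem rests on the following structural result, which does not need A3.

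**Theorem 2.** *Assume A1 and A2. Let $k\ge3$, let $q\in[2,k]$ be even, and let $0<\tau\le\frac12$ satisfy*

$$R^2\le\tau^{10}D,\qquad D\log D+kR^2\le\tau^6n. \tag{9}$$

*With probability at least $1-e^{-kR^2/2}$, every network satisfying A4 admits a matrix $B^*$ and a measurable function $\lambda\ge2^{-d}\gamma$ on $\mathbb S^{k-1}$ such that*

$$\|B^*\|\le C_2q^{3/2}L^d,\qquad\int\|B^*\mathcal G(u)-\lambda(u)\phi(u)\|\,d\mu(u)\le(C_2L)^{3d}q^{3/2}\tau .$$

**Corollary 1** (Compressive sensing). *On the event of Theorem 1, fix a network satisfying A4. Let $\Gamma\in\mathbb R^{m\times n_d}$ be independent of it, with i.i.d. $\mathcal N(0,1/m)$ entries and $m\ge K^{C_1}R^2+Ckd\log n$. With probability at least $1-\delta$ over $\Gamma$, the conclusions of Theorem 1 hold for the algorithm applied to $\Gamma\mathcal G$ and $y=\Gamma\mathcal G(x^*)+\epsilon$. The right side of (8) is doubled, and the running time is also polynomial in $m$.*

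**Corollary 2** (Approximate recovery at smaller width). *Assume A1 and A2. Put $K'=(C_0L)^d(\log n)^2/(\beta\delta)$, and replace A3 by $k^2R^2(K')^{C_1}\le\min\{n,2^k\}$, with $n\ge3$. Run Steps 1 and 2 with $K'$ in place of $K$, and let $\epsilon=0$. With the probabilities of Theorem 1, for every network satisfying A4, $\operatorname{dec}(By)$ is within $\delta$ of $\pm\bar x^*$ whenever $\gamma(x^*)\ge\beta$ and $\bar x^*$ lies outside a set of measure at most $\delta$.*

**Remark 1** (Standard training). Take equal widths and the usual initialization, with entries $\mathcal N(0,2/n_{i-1})$. Suppose that training moves the whole parameter vector by Euclidean distance at most $R\ge2$. Multiplying layer $i$ by $\sqrt{n_{i-1}/(2n)}$ only rescales the output. It gives A4 with $L=R+3$, on the event that all $\|A_i\|\le3$, which has probability at least $1-2de^{-n/2}$. Thus Theorem 1 applies when

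$$\big(R^dk/(\beta\delta)\big)^C\le\min\{n,2^k\}.$$

A gradient flow satisfying $\dot{\mathcal L}=-\|\dot\theta\|^2$ for a nonnegative loss $\mathcal L$ moves by at most $\sqrt{T\mathcal L(0)}$ in time $T$, whatever the data.

**Remark 2** (Low-rank updates). Updates of rank $r$ and operator norm at most $L$ to layers $2,\dots,d$ satisfy the Frobenius bound in A4 with $R=L\sqrt r$. For $n\le2^k$, the rank may therefore be as large as $n/K^C$.

**Remark 3** (Noise). The noise may depend on everything else. If $\|\epsilon\|\le K^{-75}\|x^*\|$, the limiting error in (7) is at most $K^{12}\|\epsilon\|$. If $\epsilon$ has fixed length and an independent uniform direction, then $\mathbb E\|B\epsilon\|^2\le4K^8(D/n_d)\|\epsilon\|^2$. Since $D\le K^{791}R^2$, the factor multiplying $\|\epsilon\|$ in (7) is then typically at most $K^CR/\sqrt{n_d}$.

## 3 Proof Outline

**The Special Case**

Suppose that $d=2$ and $W_1=A_1$. Let $\Phi\in\mathbb R^{n_1\times D}$ have rows $\sqrt{D/n_1}\,\phi(\bar a_j)^\intercal$, where $a_j$ are the rows of $A_1$. When $n_1\gg D$, averaging gives $\Phi^\intercal\mathcal G_1(u)\approx c_q\phi(u)$, with $|c_q|\ge cq^{-3/2}$.

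To pass through the second layer, we would like to use

$$A_2^\intercal\sigma(A_2h+e)\approx\lambda h,\qquad h=\mathcal G_1(u),\quad e=(W_2-A_2)h,$$

after multiplying both sides by $\Phi^\intercal$. For fixed $e$ this holds in expectation, by Stein's identity. Here $e$ depends on $A_2$, and the approximation can fail at any prescribed input. The next lemma bounds the nuclear norm of any $M$ error vectors, which will force all the errors to lie near one subspace of dimension less than $M$. Write $\sigma'(z)=\alpha+(1-\alpha)\mathbf 1_{z>0}$.

**Lemma 1.** *Let $A,Z\in\mathbb R^{m\times p}$ be independent with i.i.d. $\mathcal N(0,1/m)$ entries, where $p\le Lm$. Fix $0<\tau\le1$ and $U\in\mathbb R^{p\times D}$ with $\|U\|\le1$. Define*

$$\lambda(h,e)=\frac1m\sum_{j=1}^m\mathbb E_Z\,\sigma'\big((Ah+e+\tau Zh)_j\big),\qquad \xi(h,e)=U^\intercal\big(A^\intercal\sigma(Ah+e)-\lambda(h,e)h\big).$$

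*Let $\mathcal T$ be a fixed set of pairs $(H,E)\in\mathbb R^{p\times M}\times\mathbb R^{m\times M}$ with $\|H\|_F,\|E\|_F\le\sqrt M$. Suppose that $\mathcal T$ contains an $\eta\sqrt M$-net of size $N$ for the norm $\|H\|_F+\|E\|_F$. Applying $\xi$ column by column, we have*

$$\mathbb E\sup_{(H,E)\in\mathcal T}\frac{\|\xi(H,E)\|_*}{M}\le CL\left[\tau+\frac1\tau\left(\eta+\sqrt{\frac Dm}+\sqrt{\frac{\log N}{mM}}\right)\right].$$

At a fixed accuracy in operator norm, the possible updates have metric entropy of order $nR^2$. Hence the bound is small once $M\gg R^2$. If also $M\ll D$, then (5) shows that projecting out the bad subspace changes $\phi(u)$ very little for most $u$.

**The General Case**

We apply Lemma 1 to each layer and telescope. The readout in Theorem 2 has the form

$$B^*=c_q^{-1}P\,\Phi^\intercal A_2^\intercal\cdots A_d^\intercal,$$

where $P$ projects out the bad subspaces. This is the PLUGIn matrix of a Gaussian network, with its first factor lifted to degree $q$. Its existence implies that near-minimizers of (6) are also good readouts.

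To pass from approximate to exact recovery we need local linearity. For a piecewise linear map $F$ that is linear near $x$, with Jacobian $J$, put

$$\kappa_F(x,s)=\sup_{0<\|v\|\le s}\frac{\|F(x+v)-F(x)-Jv\|}{\|v\|}.$$

**Lemma 2.** *Let $\sigma$ be as in A1. For every network (2) with $\|W_i\|\le L$, of any widths, and every $0<s\le(2k)^{-1/2}$,*

$$\int\kappa_{\mathcal G}(u,s)\,d\mu(u)\le(CL)^d\,k\,s^{1/4}.$$

The error of Step 2 can be made small by increasing the width, whereas the radius in Lemma 2 does not depend on the width. So Step 2 lands in a ball where $B\mathcal G$ is nearly linear. The Jacobian there is well conditioned, since otherwise two different decodable codes would have nearly the same image. Iteration (4) then converges geometrically.

## 4 Examples

In this section $\sigma$ is ReLU, all widths equal $n\ge Ck$, and $d$ is fixed. The statements hold with probability tending to one as $k\to\infty$.

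**Erasing the linear part.** Let $P_1$ project onto the range of $A_1$. Put $W_2=A_2(I-P_1)$ and leave the other layers unchanged. Then A4 holds with $L=4$ and $R=2\sqrt k$. Since $W_2W_1=0$, the matrix in (3) vanishes. Since $\sigma(z)-\sigma(-z)=z$, we also have $\mathcal G(-x)=\mathcal G(x)$. Two candidates are therefore necessary.

The gain is nevertheless large. For a fixed $x$, the vector $\mathcal G_1(x)$ is nonzero and has at least $k$ zero entries, so it is not in the range of $A_1$. Each later neuron is then active with probability one half, and $\gamma\ge3^{-d}$ for most codes.

**Imitating another network.** Let $\mathcal F$ be any fixed bias-free ReLU network on $\mathbb R^k$ with matrices $V_2,\dots,V_d$, widths at most $r\le n/4$, and $\|V_i\|\le1$. Pad its layers with zeros. For $b\ge d$, put

$$W_1=A_1,\qquad W_2=A_2+2bV_2A_1^\intercal,\qquad W_i=A_i+bV_i\quad(i\ge3).$$

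Then A4 holds with $L=3+4b$ and $R=4b\sqrt r$. By [1, Lemma 1], $\|2A_1^\intercal\sigma(A_1x)-x\|\le C\sqrt{k/n}\,\|x\|$ for all $x$. Comparing layer by layer gives

$$\|b^{1-d}\mathcal G(x)-\mathcal F(x)\|\le C\big(d/b+\sqrt{k/n}\big)\|x\|.$$

The unmodified neurons again give $\gamma\ge3^{-d}$ for most codes. So under A3, Theorem 1 inverts $\mathcal G$ even if $\mathcal F$ is hard to invert. It does so by using the small discrepancy between the two networks.

**The exceptional set.** Given two codes $x,x'$, let $P_1$ in the first example project onto $\mathcal G_1(x)-\mathcal G_1(x')$ instead. Then $\mathcal G(x)=\mathcal G(x')$ and $R=2$ suffices. So some codes must be excluded.

**The dependence on $R$.** For $R=3\sqrt n$, A4 allows $W_1=A_1$ and $W_i=\mathbf 1\mathbf 1^\intercal/n$ for $i\ge2$. This network has gain one and its range is a ray. Hence $R^2$ cannot be replaced by a smaller power of $R$ in the width requirement.

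## 5 Final Remarks

**Limitations**

The exponents have not been optimized; the proof works with $C_1=1300$. Theorem 1 is thus a statement about polynomial-time solvability, and it does not cover networks of practical size. For untrained networks, the requirements in [1, 9] are much better in $k$.

The noise tolerance is small relative to the trained output. The second example shows that tolerating much more would require approximately inverting arbitrary narrow networks.

Finally, A3 and A4 let layers $2,\dots,d$ change by order one in operator norm, but force the first layer to change little. We do not treat large changes of the first layer, biases, or relative Frobenius changes of constant size.

## References

[1] B. Joshi, X. Li, Y. Plan, Ö. Yılmaz. PLUGIn: A simple algorithm for inverting generative models with recovery guarantees. NeurIPS, 2021.

[2] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

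[3] M. Scott, Y. Plan, Ö. Yılmaz. Exact signal recovery from generative priors with sigmoid output activation. arXiv:2611.05626.

[4] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.

[5] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576.

[6] W. Huang, P. Hand, R. Heckel, V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. J. Fourier Anal. Appl., 2021.

[7] R. Heckel, W. Huang, P. Hand, V. Voroninski. Rate-optimal denoising with deep neural networks. Inf. Inference, 2021.

[8] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020.

[9] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.

[10] S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

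[11] A. Aberdam, D. Simon, M. Elad. When and how can deep generative models be inverted? arXiv:2006.15555.

[12] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128.

[13] J. Scarlett, R. Heckel, M. Rodrigues, P. Hand, Y. Eldar. Theoretical perspectives on deep learning methods in inverse problems. arXiv:2206.14373.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[15] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. IEEE Trans. Inf. Theory, 2016.

[16] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[17] X. Tian. Prediction error after model search. Ann. Statist., 2020.

[18] N. Oliveira, J. Lei, R. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

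[19] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 1991.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.

[24] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

# Appendices

## A Some Results on Gaussian Matrices and Spherical Harmonics

We use four standard facts.

**(F1)** [20] Let $A\in\mathbb R^{m\times p}$ have i.i.d. $\mathcal N(0,1/m)$ entries. Then $\mathbb E\|A\|\le1+\sqrt{p/m}$. For a fixed $r$-dimensional subspace, with probability at least $1-2e^{-ms^2/2}$, all its unit vectors $v$ satisfy $|\|Av\|-1|\le\sqrt{r/m}+s$.

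**(F2)** (Concentration and isoperimetry [21].) For $b$-Lipschitz functions $f_1,\dots,f_N$ of a standard Gaussian vector, $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+Cb\sqrt{\log N}$. The $s$-neighbourhood of a set of Gaussian measure greater than $\frac12$ has measure at least $1-e^{-s^2/2}$.

**(F3)** (Dual Sudakov inequality [21, Section 3.3].) A set of $a\times b$ matrices of Frobenius norm at most $r$ contains an $\eta$-net in operator norm of log-cardinality at most $C(a+b)r^2/\eta^2$.

**(F4)** (Matrix Chernoff inequality [22].) If $v_1,\dots,v_m\in\mathbb R^D$ are i.i.d. with $\mathbb Ev_jv_j^\intercal=I$ and $\|v_j\|^2=D$, then $\|m^{-1}\sum_jv_jv_j^\intercal\|\le4$ with probability at least $1-De^{-2m/D}$.

The formulas for spherical harmonics used below are in [23, Chapter 2]. In particular,

$$D_q=\frac{(2q+k-2)(q+k-3)!}{q!\,(k-2)!}\ge\binom{q+k-2}{q}. \tag{10}$$

**Lemma 3.** *Let $k\ge3$, let $q\in[2,k]$ be even, and let $u\in\mathbb S^{k-1}$.*

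*(a) For $g\sim\mathcal N(0,I_k)$, we have $\mathbb E\big[\sqrt D\,\phi(\bar g)\sigma(\langle g,u\rangle)\big]=c_q\phi(u)$, where $c_q$ does not depend on $u$ and $|c_q|\ge cq^{-3/2}$.*

*(b) For every $f\ne0$, we have $\min_\pm\|\operatorname{dec}(f)\pm u\|\le C\|\Pi_uf\|/\|f\|$.*

*Proof.* (a) Write $\sigma(z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$. The linear part contributes nothing. Let $P_q$ be the Gegenbauer polynomial with $P_q(1)=1$, and let $w(s)=(1-s^2)^{(k-3)/2}$. The Funk–Hecke formula gives the identity with

$$c_q=\frac{1-\alpha}2\sqrt{\frac{2D}\pi}\;m_q,\qquad m_q=\frac{\int_{-1}^1|s|P_q(s)w(s)\,ds}{\int_{-1}^1|s|w(s)\,ds}.$$

By Rodrigues' formula, $P_qw$ is the $q$-th derivative of $(1-s^2)^qw$, divided by $(k-1)(k+1)\cdots(k+2q-3)$. Integrating by parts twice gives, with $(-1)!!=1$,

$$|m_q|=\frac{(q-3)!!}{(k+1)(k+3)\cdots(k+q-1)}.$$

Pairing consecutive factors in (10) shows that $\sqrt{D\,q!}\ge(k-1)(k+1)\cdots(k+q-3)$. Also $q!\le q^3((q-3)!!)^2$. Hence

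$$\sqrt D\,|m_q|\ge\frac{k-1}{k+q-1}\,q^{-3/2}\ge\tfrac25q^{-3/2}.$$

(b) A homogeneous harmonic polynomial $p$ of degree $q$ satisfies $\int\|\nabla p\|^2d\mu=q(2q+k-2)\int p^2d\mu$. Therefore $\operatorname{tr}Q(f)=\|f\|^2$, and Cauchy–Schwarz gives $\|Q(f)-Q(f')\|\le2\|f-f'\|$ for unit $f,f'$.

By symmetry, $Q(\phi(u))=a\,uu^\intercal+\frac{1-a}{k-1}(I-uu^\intercal)$ for some $a$. To find $a$, let $p$ be the zonal harmonic with $p(u)=1$. It is proportional to $p_{\phi(u)}$, and $\int p^2d\mu=1/D_q$. Its derivative $\partial_up$ is a zonal harmonic of degree $q-1$ with value $q$ at $u$. Thus

$$a=\frac{q^2/D_{q-1}}{q(2q+k-2)/D_q}=\frac{q+k-3}{2q+k-4}\ge\frac12 .$$

So $u$ is the top eigenvector of $Q(\pm\phi(u))$, with spectral gap at least $\frac14$. Since $\bar f$ is within $\sqrt2\,\|\Pi_u\bar f\|$ of $\pm\phi(u)$, the Davis–Kahan theorem gives the claim. $\square$

## B Proofs for Lemma 1 and Theorem 2

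*Proof of Lemma 1.* Put $A'=A+\tau Z$ and $A''=A-Z/\tau$. These matrices are jointly Gaussian and uncorrelated, hence independent. For every fixed $A,h,e$, Gaussian integration by parts in $Z$ gives

$$\mathbb E_Z\,Z^\intercal\sigma(A'h+e)=\tau\lambda(h,e)h .$$

Writing $S=\sigma(A'H+E)$, we obtain the pointwise identity

$$\xi(H,E)=\mathbb E_Z\big[U^\intercal(A'')^\intercal S\big]+U^\intercal A^\intercal\,\mathbb E_Z\big[\sigma(AH+E)-S\big]. \tag{11}$$

In particular $\xi$ is continuous, so the supremum is measurable.

A matrix with $M$ columns has nuclear norm at most $\sqrt M$ times its Frobenius norm. So the second term of (11) has nuclear norm at most

$$\sqrt M\,\|A\|\,\tau\,\mathbb E\|ZH\|_F\le M\tau\|A\|.$$

For the first term, move $\mathbb E_Z$ outside the norm and the supremum by Jensen's inequality. Write $A''=\sqrt{1+\tau^{-2}}\,X$, where $X$ is distributed as $A$ and is independent of $A'$. Condition on $A'$ and put $b=1+\|A'\|$. The matrices $S$ now form a fixed set. They satisfy $\|S\|_F\le b\sqrt M$, and the set contains a $b\eta\sqrt M$-net of size at most $N$.

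For a fixed $S$,

$$\mathbb E_X\|U^\intercal X^\intercal S\|_*\le\sqrt M\,\frac{\|U\|_F\|S\|_F}{\sqrt m}\le Mb\sqrt{D/m}.$$

Moreover $\|U^\intercal X^\intercal S\|_*\le\|XU\|_F\|S\|_F\le b\sqrt M\|X\|_F$. This seminorm is therefore $b\sqrt{M/m}$-Lipschitz as a function of the standard Gaussian matrix $\sqrt mX$. Replacing $S$ by a nearest net point costs at most $Mb\eta\|X\|$. By (F2),

$$\mathbb E_X\sup_S\frac{\|U^\intercal X^\intercal S\|_*}M\le b\left(\sqrt{\frac Dm}+C\sqrt{\frac{\log N}{mM}}+\eta\,\mathbb E\|X\|\right).$$

By (F1), each of $\mathbb Eb$, $\mathbb E\|X\|$ and $\mathbb E\|A\|$ is at most $C\sqrt L$. The lemma follows. $\square$

*Proof of Theorem 2.* We may assume $\tau\le(C_2L)^{-3d}$, since otherwise $B^*=0$ and $\lambda=2^{-d}\gamma$ suffice. We first prove the conclusion with probability at least $0.7$, for all networks satisfying A4 with $2R$ in place of $R$.

**The first layer.** Define $\Phi$ as in Section 3, and put $\Phi_1=\Phi$ and $\Phi_i=A_i\Phi_{i-1}$. Let $\Omega_i$ be the event that $\|\Phi\|\le2$ and $\|A_j\|\le L$ for all $j\le i$. Since $2+\sqrt L\le L$, (F1), (F4) and (9) give $\mathbb P(\Omega_d)\ge0.9$. On $\Omega_i$ we have $\|\Phi_i\|\le L^i$.

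The vector $\Phi^\intercal\sigma(A_1u)$ is an average of $n_1$ independent copies of the vector in Lemma 3(a), whose second moment is at most $D$. By Markov's inequality, with probability at least $0.9$,

$$\int\|\Phi^\intercal\sigma(A_1u)-c_q\phi(u)\|\,d\mu\le10\sqrt{D/n}.$$

Also $\|W_1-A_1\|\le2R\sqrt{k/n}\le2\tau^3$. On these two events, every network under consideration satisfies

$$\int\|\Phi^\intercal\mathcal G_1-c_q\phi\|\,d\mu\le C\tau. \tag{12}$$

**The later layers.** On $\Omega_d$, each update $\Delta_j=W_j-A_j$ belongs to the deterministic set

$$\mathcal D_j=\{\Delta:\|\Delta\|\le2L,\ \|\Delta\|_F\le2R\sqrt L\}.$$

Put $M=\lceil R^2\tau^{-8}\rceil$, so that $M\le2\tau^2D$. Fix $i\ge2$ and condition on $A_1,\dots,A_{i-1}$ satisfying $\Omega_{i-1}$. Let $\mathcal T$ consist of all pairs

$$H=(3L)^{-i}\,[\mathcal G_{i-1}(u_1),\dots,\mathcal G_{i-1}(u_M)],\qquad E=\Delta_iH,$$

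where the $u_l$ are unit vectors, $\Delta_j\in\mathcal D_j$ for $j\le i$, and $\mathcal G_{i-1}$ has weights $A_j+\Delta_j$. This set does not depend on $A_i$. All columns of $H$ and $E$ have norm at most one, because $\|A_j+\Delta_j\|\le3L$ for $j<i$.

Move every $u_l$ by at most $\tau^2$ within the sphere, and every $\Delta_j$ by at most $\tau^2$ in operator norm within $\mathcal D_j$. This moves $(H,E)$ by at most $3d\tau^2\sqrt M$. By (F3) and the volume bound for nets of the sphere, we may take $\eta=3d\tau^2$ and

$$\log N\le CdL^2nR^2\tau^{-4}+Mk\log(3/\tau^2).$$

By (9) and the choice of $M$, this gives $\sqrt{\log N/(n_iM)}\le C\sqrt d\,L\tau^2$. Apply Lemma 1 with $A=A_i$ and $U=L^{1-i}\Phi_{i-1}$. Its right side is at most $CdL^2\tau$.

To undo the normalizations, note that $\lambda(h,e)$ is unchanged when $h$ and $e$ are multiplied by the same positive number. Put

$$\lambda_i(u)=\lambda\big(\mathcal G_{i-1}(u),\Delta_i\mathcal G_{i-1}(u)\big),\qquad\xi_i(u)=\Phi_i^\intercal\mathcal G_i(u)-\lambda_i(u)\Phi_{i-1}^\intercal\mathcal G_{i-1}(u).$$

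Use Markov's inequality at level $1/(10d)$ for each $i$. Outside an event of probability $0.1$, on $\Omega_d$ we have

$$\big\|[\xi_i(u_1),\dots,\xi_i(u_M)]\big\|_*\le M\varepsilon_0,\qquad\varepsilon_0=(CL)^{3d}\tau, \tag{13}$$

for all $i\ge2$, all updates, and all unit vectors $u_1,\dots,u_M$.

Adding symmetric noise leaves a positive number positive with probability at least $\frac12$. Hence

$$\tfrac12\big(\alpha+(1-\alpha)\pi_i(u)\big)\le\lambda_i(u)\le1. \tag{14}$$

**Removing the bad subspaces.** Fix a network and a layer $i\ge2$. Choose $u_1,u_2,\dots$ successively so that $\xi_i(u_l)$ is at distance greater than $\varepsilon_0$ from the span of its predecessors. If this continued for $M$ steps, the orthonormal Gram–Schmidt vectors $\psi_l$ would satisfy $\sum_l\langle\psi_l,\xi_i(u_l)\rangle>M\varepsilon_0$. This contradicts (13), by duality of the nuclear and operator norms. Hence every $\xi_i(u)$ lies within $\varepsilon_0$ of a single subspace of dimension less than $M$.

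Let $P$ project onto the orthogonal complement of the sum of these $d-1$ subspaces. Put $\lambda=\prod_{i=2}^d\lambda_i$, so that $2^{-d}\gamma\le\lambda\le1$ by (14). Telescoping gives

$$\|P\Phi_d^\intercal\mathcal G(u)-\lambda(u)P\Phi^\intercal\mathcal G_1(u)\|\le d\varepsilon_0\qquad\text{for all }u\in\mathbb S^{k-1}.$$

By (5), $\int\|(I-P)\phi\|^2d\mu\le dM/D\le2d\tau^2$. Set $B^*=c_q^{-1}P\Phi_d^\intercal$. Then $\|B^*\|\le L^d/|c_q|$, and (12) yields

$$\int\|B^*\mathcal G-\lambda\phi\|\,d\mu\le\frac{d\varepsilon_0+C\tau}{|c_q|}+\sqrt{2d}\,\tau .$$

Lemma 3(a) gives the two stated bounds.

**Boosting the probability.** Call an initialization *good* if it lies in the event of probability at least $0.7$ constructed above. Apply (F2) to the standard Gaussian vector $(\sqrt{n_i}A_i)_i$. With probability at least $1-e^{-kR^2/2}$, there is a good initialization $(\tilde A_i)$ with

$$\|A_i-\tilde A_i\|_F\le R\sqrt{k/n_i}\le R\sqrt{n_{i-1}/n}\qquad\text{for all }i.$$

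Any network satisfying A4 around $(A_i)$ then satisfies it around $(\tilde A_i)$ with radius $2R$. The conclusion of the theorem refers only to the trained network, so it holds for that network. $\square$

## C Proof for Lemma 2

For $f:\mathbb R\to\mathbb R^m$, let $\|f\|_{H^{5/4}}^2=\int(1+\omega^2)^{5/4}\|\hat f(\omega)\|^2d\omega$. Bourdaud and Meyer proved that $f\mapsto|f|$ is bounded on $H^s$ for $0\le s<3/2$. We use the following case.

**Theorem 3** ([19]). *Every real-valued $f\in H^{5/4}(\mathbb R)$ satisfies $\||f|\|_{H^{5/4}}\le C\|f\|_{H^{5/4}}$.*

*Proof of Lemma 2.* Squaring and summing over coordinates shows that $\|\sigma(Wf)\|_{H^{5/4}}\le C\|W\|\|f\|_{H^{5/4}}$ in every dimension. Thus

$$\|\mathcal G_i\circ f\|_{H^{5/4}}\le(CL)^i\|f\|_{H^{5/4}}. \tag{15}$$

For $x$ outside finitely many hyperplanes, all $\mathcal G_i$ are linear near $x$. Let $J_i$ be their Jacobians, and put

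$$r_i(x,v)=\mathcal G_i(x+v)-\mathcal G_i(x)-J_iv,$$

with $J_0=I$ and $r_0=0$.

**A random direction.** Let $x,g$ be independent standard Gaussian vectors, and let $0<s\le1$. Put $x_\theta=x\cos\theta+g\sin\theta$. Fix a smooth compactly supported function $\chi$ equal to one on $[-1,3]$, and let $f(\theta)=\mathcal G_i(\chi(\theta)x_\theta)$. By (15), $\mathbb E\|f\|_{H^{5/4}}^2\le(CL)^{2i}k$.

Plancherel's theorem and the bound $|e^{\mathrm ia}-1-\mathrm ia|\le2|a|^{5/4}$ give

$$\int\|f(\theta+s)-f(\theta)-sf'(\theta)\|^2d\theta\le Cs^{5/2}\|f\|_{H^{5/4}}^2.$$

Restrict the integral to $[0,1]$ and take expectations. For each $\theta$, the pair $(x_\theta,\partial_\theta x_\theta)$ is distributed as $(x,g)$. Hence

$$\mathbb E\|\mathcal G_i(x_s)-\mathcal G_i(x)-sJ_ig\|^2\le(CL)^{2i}ks^{5/2}.$$

Since $\|x_s-x-sg\|\le s^2(\|x\|+\|g\|)$ and $\mathcal G_i$ is $L^i$-Lipschitz,

$$\mathbb E\|r_i(x,sg)\|^2\le(CL)^{2i}ks^{5/2}. \tag{16}$$

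**All directions.** Fix $x$. Let $z=W_i\mathcal G_{i-1}(x)$, and let $p_j$ be the rows of $W_iJ_{i-1}$. The error created in layer $i$ alone is

$$b_i(v)=\sigma(z+W_iJ_{i-1}v)-\sigma(z)-J_iv.$$

As $\sigma$ is 1-Lipschitz,

$$\|r_i(x,v)-b_i(v)\|\le L\|r_{i-1}(x,v)\|. \tag{17}$$

If $z_j=0$, local linearity forces $p_j=0$. So in all cases the $j$-th coordinate of $b_i(v)$ is

$$(1-\alpha)\big(-\operatorname{sign}(z_j)\langle p_j,v\rangle-|z_j|\big)_+.$$

Put $\nu_j=(1-\alpha)(s\|p_j\|-|z_j|)_+$. For $\|v\|\le s$, this coordinate is at most $\nu_j\|v\|/s$. For $v=sg$, it is at least $\nu_j$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>\frac19$. Summing over $j$,

$$\|b_i(v)\|\le\frac{3\|v\|}s\big(\mathbb E_g\|b_i(sg)\|^2\big)^{1/2}\qquad\text{whenever }\|v\|\le s.$$

By (17), $\|r_d(x,v)\|\le\sum_iL^{d-i}\|b_i(v)\|$. By (16) and (17), $\mathbb E_{x,g}\|b_i(sg)\|^2\le(CL)^{2i}ks^{5/2}$. It follows that

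$$\mathbb E_x\,\kappa_{\mathcal G}(x,s)\le(CL)^d\sqrt k\,s^{1/4}.$$

Finally, $\kappa_{\mathcal G}(x,s)=\kappa_{\mathcal G}(\bar x,s/\|x\|)$, and $\kappa_{\mathcal G}$ is nondecreasing in its second argument. The event $\|x\|^2\le2k$ is independent of $\bar x$ and has probability at least $\frac12$. So $\int\kappa_{\mathcal G}(u,s/\sqrt{2k})\,d\mu\le2\,\mathbb E_x\kappa_{\mathcal G}(x,s)$, which proves the lemma. $\square$

## D Proofs for Theorem 1 and the Corollaries

In the next two lemmas, $K$ is any number exceeding a large absolute constant, and $k,q$ are as in Lemma 3. The algorithm is applied to a positively homogeneous, piecewise linear, $K$-Lipschitz map $F$ in place of $\mathcal G$. We consider two hypotheses.

**(H1)** There are $B^*$ and $\lambda\ge0$ with $\|B^*\|\le K$ and $\int\|B^*F-\lambda\phi\|\,d\mu\le K^{-75}$.

**(H2)** $K\ge k$ and $\int\kappa_F(u,K^{-60})\,d\mu\le K^{-14}$.

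Given $B$, write $T=BF$, $a(u)=\langle T(u),\phi(u)\rangle$, and $\rho(x)=\|\Pi_{\bar x}T(\bar x)\|$.

**Lemma 4.** *Assume (H1). Using $CK^{164}D$ samples, Step 1 returns, with probability at least $1-1/K$, a matrix $B$ such that*

$$\|B\|\le2K^4,\qquad\int\rho\,d\mu\le2K^{-72},\qquad\mu\{\lambda\ge1/K,\ a<\tfrac12\}\le4K^{-2}. \tag{18}$$

*Proof.* Since $\ell(0)=1$, a minimizer lies in the Frobenius ball of radius $K^4\sqrt D$. For each $u$, the sampled objective is convex and $K^{74}$-Lipschitz in Frobenius norm. Averaged projected stochastic subgradient descent with $N$ samples therefore has expected optimality gap at most $CK^{78}\sqrt{D/N}$ [24]. By Markov's inequality, the stated sample size gives $\ell(B)\le\min\ell+K^{-3}$ with probability at least $1-1/K$.

Then $\ell(B)\le2$, which gives the first two bounds. For the third, compare $B$ with $B+B^*$. Using (H1) and

$$(1-a-\lambda)_+=(1-a)_+-\min\{\lambda,(1-a)_+\},$$

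we get

$$\ell(B+B^*)\le\ell(B)-\int\min\{\lambda,(1-a)_+\}\,d\mu+3K^{-3}.$$

By near-optimality of $B$, the integral is at most $4K^{-3}$. Its integrand is at least $1/K$ on the set in (18). $\square$

**Lemma 5.** *Assume (H2) and (18). There is a set $\mathcal E$ with $\mu(\mathcal E)\le1/K$ such that one run satisfies (7) whenever $\bar x^*\notin\mathcal E$, $\lambda(\bar x^*)\ge1/K$ and $\|B\epsilon\|\le K^{-70}\|x^*\|$.*

*Proof.* Let $g\sim\mathcal N(0,I_k)$. Let $\mathcal E$ consist of the set in (18), the null set where $F$ is not locally linear, and the unit vectors $x$ with

$$\kappa_F(x,K^{-60})>\tfrac12K^{-12}\qquad\text{or}\qquad\rho(x)+\mathbb E_g\,\rho(x+s_0g)>K^{-70}.$$

For $x\sim\mu$, the direction of $x+s_0g$ is uniform. Markov's inequality therefore gives $\mu(\mathcal E)\le10K^{-2}\le1/K$.

The algorithm is positively homogeneous in $y$, so assume that $x=x^*$ is a unit vector. The map $T$ is $K^6$-Lipschitz. Its Jacobian $J$ at $x$ satisfies $\|Jx\|=\|T(x)\|\ge\frac12$ and

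$$\|T(x+v)-T(x)-Jv\|\le K^{-8}\|v\|\qquad\text{for }\|v\|\le Ks_0. \tag{19}$$

**The smallest singular value of $J$ is at least $K^{-7}$.** Suppose that $\|Jv\|<K^{-7}$ for a unit vector $v$. The set $\{w:\rho(x+s_0w)>K^{-69}\}$ contains $g$ with probability at most $1/K$. By Cauchy–Schwarz applied to the Gaussian likelihood ratio, it contains $g+v$ with probability at most $\sqrt{e/K}$. Also $\mathbb P(\|g\|>2\sqrt k)\le\frac14$. So there is $w$ with $\|w\|\le2\sqrt k$ such that

$$p=x+s_0w,\qquad p'=p+s_0v$$

satisfy $\rho(p),\rho(p')\le K^{-69}=s_0K^{-8}$. By (19),

$$\|T(p')-T(p)\|\le s_0\big(K^{-7}+5\sqrt k\,K^{-8}\big)\le2s_0K^{-7}.$$

Thus $\|\Pi_{\bar p}T(p)\|$ and $\|\Pi_{\bar p'}T(p)\|$ are both at most $3s_0K^{-7}$, while $\|T(p)\|\ge\frac14$. Applying Lemma 3(b) twice to $f=T(p)$ shows that $\bar p'$ is within $Cs_0K^{-7}$ of $\pm\bar p$. Therefore

$$\operatorname{dist}(v,\mathbb Rp)=s_0^{-1}\operatorname{dist}(p',\mathbb Rp)\le CK^{-7}.$$

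Since $\|\bar p-x\|\le4s_0\sqrt k$, the vector $v$ is within $CK^{-7}$ of $\pm x$. But then $\|Jv\|\ge\frac12-CK^{-1}$, a contradiction.

**Initialization.** We have $\|By\|\ge\frac14$ and $\|\Pi_xBy\|\le2K^{-70}$. By Lemma 3(b), one choice of $u$ in Step 3 satisfies $\|u-x\|\le CK^{-70}$. For this choice $\|T(u)-By\|\le CK^{-64}$, and so $\|x^0-x\|\le s_0$.

By (19), each column of $\hat J-J$ has norm at most $3K^{-8}$. Hence

$$\|\hat J-J\|\le3\sqrt k\,K^{-8}\le K^{-7}/8.$$

Consequently $\hat J^\dagger\hat J=I$ and $\|\hat J^\dagger\|\le2K^7$.

**Convergence.** Let $v=x^t-x$, and suppose that $\|v\|\le s_0$. Then

$$x^{t+1}-x=\hat J^\dagger\Big[(\hat J-J)v-\big(T(x+v)-T(x)-Jv\big)+B\epsilon\Big].$$

By (19), $\|x^{t+1}-x\|\le\frac12\|v\|+2K^7\|B\epsilon\|\le s_0$. Induction proves (7). $\square$

*Proof of Theorem 1.* Put $\tau=K^{-79}$, so that $q$ is the smallest even degree with $D_q\ge R^2\tau^{-10}$. By (10), $D_j\ge2^j$ for $j\le k-2$. Hence A3 implies $q\le k-2$. A homogeneous harmonic polynomial of positive degree is determined by its gradient, so $D_{j+1}\le kD_j$. Minimality of $q$ gives

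$$D\le k^2R^2K^{790}\le K^{791}R^2 .$$

In particular $\log D\le k$, and (9) follows from A3 with $C_1=1300$.

Work on the event of Theorem 2, with $C_0$ sufficiently large. By that theorem and Lemma 2, every network satisfying A4 is $K/2$-Lipschitz and has

$$\|B^*\|\le\frac K2,\qquad\int\|B^*\mathcal G-\lambda\phi\|\,d\mu\le K^{-76},\qquad\int\kappa_{\mathcal G}(u,K^{-60})\,d\mu\le\frac{K^{-14}}2. \tag{20}$$

Moreover $\gamma\ge\beta$ implies $\lambda\ge2^{-d}\beta\ge1/K$, and $1/K\le\delta$. Lemmas 4 and 5 give (7). The successful run has residual at most $K\omega_t+\|\epsilon\|$. So does $\hat x^t$, and (8) follows by the triangle inequality.

There are $\binom{q+k-1}q\le3D$ monomials of degree $q$. The basis $Y_j$ and the matrix $Q(f)$ can therefore be computed by linear algebra, from the explicit moments of $\mu$, in time polynomial in $D$ and $k$. Since $D$, $K$ and all widths are polynomially bounded in $n$, the running time is as claimed. $\square$

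*Proof of Corollary 1.* By the hyperplane arrangement count in [1, Lemma 7], which applies unchanged to leaky ReLU, $\mathcal G$ has at most $\prod_i(en_i/k)^k\le(Ln)^{kd}$ linear pieces. All differences $\mathcal G(x)-\mathcal G(x')$, and all remainders in the definition of $\kappa_{\mathcal G}$, therefore lie in a union of at most $(Ln)^{2kd}$ subspaces of dimension at most $2k$.

By (F1), with probability at least $1-4e^{-cm}$, the matrix $\Gamma$ preserves norms within a factor of two on this union and on the row space of $B^*$. By (20), the map $F=\Gamma\mathcal G$ is then $K$-Lipschitz and satisfies (H2), and $\|B^*\Gamma^\intercal\|\le K$. For every fixed $z$,

$$\mathbb E\|B^*(\Gamma^\intercal\Gamma-I)z\|^2=\frac{\|B^*\|_F^2\|z\|^2+\|B^*z\|^2}m\le\frac{DK^2\|z\|^2}m.$$

So with probability at least $1-K^{-2}$,

$$\int\|B^*\Gamma^\intercal F-B^*\mathcal G\|\,d\mu\le K^4\sqrt{D/m}\le K^{-76}.$$

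Thus (H1) holds for $F$, with readout $B^*\Gamma^\intercal$. Lemmas 4 and 5 give (7), and hence (8) with $F$ in place of $\mathcal G$. The lower norm bound for $\Gamma$ transfers (8) to $\mathcal G$ at the cost of a factor of two. $\square$

*Proof of Corollary 2.* Put $\tau=(K')^{-79}$. As in the proof of Theorem 1, $q\le k-2$ and $2^q\le D\le k^2R^2(K')^{790}\le n$. Hence $q\le\log_2n$, condition (9) holds, and Theorem 2 gives (H1) with $K'$ in place of $K$.

By Lemma 4 and Markov's inequality, outside a set of measure $6(K')^{-2}\le\delta$, every $u$ with $\gamma(u)\ge\beta$ has $a(u)\ge\frac12$ and $\rho(u)\le(K')^{-70}$. Lemma 3(b) bounds the decoding error by $C(K')^{-70}\le\delta$. $\square$
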